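\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of Exponential Accuracy for Vecchia Approximations of Multivariate Normal Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional multivariate normal (MVN) probabilities become much cheaper to estimate when the covariance matrix is replaced by its Vecchia approximation. Cao and Katzfuss showed that, under regularity conditions, the resulting relative error decays exponentially as the conditioning sets grow. We give a short, self-contained proof for Green's functions of local elliptic operators, including boundary-conditioned Mat\'ern kernels. Viewed as a function, a Vecchia residual has mutually orthogonal tails, and so the Pythagorean theorem forces each Vecchia conditional variance to be exponentially close to the exact one. Jensen's inequality transfers this estimate to probabilities. Beyond textbook Sobolev inequalities, we rely on no earlier results. For an $n$-dimensional probability $p$ with locations in $\R^d$, relative error $\epsilon$ is attained with $O(\log^d\{(n+\log(1/p))/\epsilon\})$ neighbors per variable.
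\end{abstract}

\section{Introduction}\label{sec:intro}

Likelihoods for censored or binary observations of a Gaussian process involve multivariate normal (MVN) probabilities, often in thousands of dimensions. The standard Monte Carlo estimators \citep{genz,botev} start from a dense Cholesky factorization, whose cost is cubic in the dimension $n$. \citet{cao} avoided this cost by means of the approximation of \citet{vecchia}, in which each variable is conditioned on only a few of its predecessors. Their accuracy guarantee \citep[Prop.~3]{cao} says that the relative error of the MVN probability then falls exponentially as nonzero entries are added to the inverse Cholesky factor. That guarantee is the subject of this paper.

The difficulty lies in showing that the Vecchia distribution is exponentially close to the exact one. \citet[Thm.~3.4]{sko} proved this in Kullback--Leibler (KL) divergence, by comparing the Vecchia factor to a truncation of the exact inverse Cholesky factor. The decay of the exact factor comes from \citet{sso}, who combined a multiscale decomposition of the locations, localization of operator-adapted wavelets \citep{owhadi}, and condition-number bounds at each scale. The simplest earlier treatment known to us is that of \citet[Apps.~D and E]{chen}, which also covers derivative observations. It expresses the entries of the exact factor through conditional covariances. It still needs the localization theory, eigenvalue bounds for the kernel matrix, and a passage from entrywise errors to the KL divergence.

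We never estimate the off-diagonal entries of the exact factor. Instead, we represent the Vecchia residual of one variable as a function and cut this function off at the edge of the conditioning neighborhood. The discarded tail bounds the excess of the Vecchia conditional variance over the exact one, and an orthogonality relation shows that the tail is exponentially small. The $n$ variance ratios then control all MVN probabilities. The argument involves one length scale at a time, and because it bounds ratios, no eigenvalue estimates are required.

Several ingredients are borrowed. Proving decay by iterating a cutoff estimate over shells is the classical hole-filling technique. It was applied to kernel Lagrange functions by \citet{hnw}, who credit Matveev, and to numerical homogenization by \citet{malqvist}. Our residual function is a multiple of a local Lagrange function in the sense of \citet{fuselier}. The inequality for functions with scattered zeros, which we reprove, is a special case of those in \citet{duchon} and \citet{nww}. The link between conditional variances and the KL divergence appears in \citet{guinness} and \citet{kggz}. Our contribution is to run the cutoff argument on the Vecchia residual itself, where it yields the variance ratio directly.

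Section~\ref{sec:view} fixes notation and assumptions. Section~\ref{sec:error} states two preparatory results, followed by the main result, and Section~\ref{sec:concl} offers closing remarks. The appendix contains the proofs.

\section{A Hilbert-Space View of the Vecchia Approximation}\label{sec:view}

Let $\bx\sim\mathcal N(\mathbf 0,\bS)$, with density $\phi_n(\bx;\bS)$, and let $\bL$ be the lower Cholesky factor of $\bS$, so that $L_{ii}^2=\mathrm{Var}[x_i\mid\bx_{1:i-1}]$. Given conditioning sets $c(i)\subset\{1,\dots,i-1\}$, write
\[
E[x_i\mid\bx_{c(i)}]=\sum_{j\in c(i)}A_{ij}x_j,\qquad l_i^2=\mathrm{Var}[x_i\mid\bx_{c(i)}]\ge L_{ii}^2 .
\]
The Vecchia covariance matrix is $\bS_V=(\bV\bV^\top)^{-1}$, where the sparse upper-triangular matrix $\bV$ is defined by
\begin{equation}\label{eq:V}
(\bV^\top\bx)_i=\Big(x_i-\sum_{j\in c(i)}A_{ij}x_j\Big)\Big/l_i .
\end{equation}
For integration limits $\ba<\bb$, whose entries may be infinite, we compare
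\[
p=\Phi_n(\ba,\bb;\bS)=\int_\ba^\bb\phi_n(\bx;\bS)\,\mathrm d\bx
\qquad\text{and}\qquad p_V=\Phi_n(\ba,\bb;\bS_V).
\]

Now let $\Omega\subset\R^d$ be bounded and open, and let $k>d/2$ be an integer. Functions in the Sobolev space $H=H_0^k(\Omega)$ are extended by zero, which makes them continuous elements of $H^k(\R^d)$ that vanish outside $\Omega$. Put $|v|_{j,D}^2=\sum_{|\alpha|=j}\int_D|\partial^\alpha v|^2$, omitting $D$ when $D=\R^d$. For distinct locations $\bs_1,\dots,\bs_n\in\Omega$, define
\[
Z_i=\{\bs_1,\dots,\bs_{i-1}\}\cup(\R^d\setminus\Omega),\qquad \Delta_i=\dist(\bs_i,Z_i).
\]
We use three conditions.
\begin{description}
\item[(C1) Kernel.] $\bS_{ij}=\K(\bs_i,\bs_j)$, where $\K$ is the reproducing kernel of $H$ under an inner product $\langle\cdot,\cdot\rangle$ whose norm satisfies $\lambda|v|_k^2\le\|v\|^2\le\Lambda|v|_k^2$ for some $0<\lambda\le\Lambda$. The inner product is local, meaning that functions with disjoint supports are orthogonal. We set $\kappa=\Lambda/\lambda$.
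\item[(C2) Locations.] The ordering is maximin, that is, $\Delta_i=\max_{j\ge i}\dist(\bs_j,Z_i)$. The locations have homogeneity at least $\delta>0$, that is, $\delta\sup_{\bz}\dist(\bz,Z_{n+1})\le\min_i\Delta_i$.
\item[(C3) Conditioning.] Each $c(i)$ contains all $j<i$ with $|\bs_j-\bs_i|\le\rho\Delta_i$.
\end{description}

Condition (C1) holds for the Green's function of any symmetric, positive, local, bounded bijection $\mathcal L:H_0^k(\Omega)\to H^{-k}(\Omega)$, with $\langle v,w\rangle=\int v\,\mathcal Lw$. Indeed, such a form is bounded and coercive, and $|\cdot|_k$ is an equivalent norm on $H$ by Friedrichs' inequality. Positive multiples of $(\beta^2-\nabla^2)^k$ give the Mat\'ern kernels of smoothness $\nu=k-d/2$ with zero Dirichlet boundary conditions.

\citet{cao} state their proposition informally in the main text and point to \citet{sko} for the regularity conditions. The formal version is in an appendix to which we did not have access. We therefore adopt the hypotheses of \citet[Thm.~3.4]{sko}, which are (C1)--(C3) together with a Lipschitz condition on $\partial\Omega$ that we do not need, and we allow arbitrary integration limits. We also recover both error bounds of that theorem, so that any estimate deduced from those bounds follows from our argument as well.

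\section{Bounding the Relative Error}\label{sec:error}

\subsection{Screening of conditional variances}

The first result concerns a single variable and holds for any ordering.

\begin{proposition}\label{prp:screen}
Assume (C1). Fix $i$, $h>0$, and $R\ge0$. Suppose that every closed ball of radius $h$ meets $Z_i$, and that $c(i)$ contains all $j<i$ with $|\bs_j-\bs_i|\le R$. Then
\[
1-\frac{L_{ii}^2}{l_i^2}\le C_1\exp\Big(-\frac{R}{C_1h}\Big),
\]
where $C_1$ depends only on $d$, $k$, and $\kappa$.
\end{proposition}

This is a quantitative screening effect. The bound is free of $n$, and it does not require the locations to be separated from each other.

\subsection{From conditional variances to probabilities}

The second result involves no geometry.

\begin{proposition}\label{prp:transfer}
For any positive-definite $\bS$ and any conditioning sets, let
\[
\eta=\Big\{2\sum_{i=1}^n\big(1-L_{ii}^2/l_i^2\big)\Big\}^{1/2}.
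\]
If $\eta\le1/8$, then for all $\ba<\bb$,
\begin{equation}\label{eq:logratio}
|\log(p_V/p)|\le8\eta\,\{n+\log(1/p)\}.
\end{equation}
Under the same condition,
\begin{equation}\label{eq:KL}
\mathrm{KL}\big(\mathcal N(\mathbf 0,\bS)\,\|\,\mathcal N(\mathbf 0,\bS_V)\big)\le\eta^2,
\qquad \|\bS_V-\bS\|_F\le4\eta\|\bS\|_2 .
\end{equation}
\end{proposition}

The proof rests on the fact that the rows of $\bV^\top\bL$ are unit vectors, a normalization familiar from factorized approximate inverses \citep{kolotilina}. Hence this matrix is close to the identity as soon as its diagonal is. The main result uses only \eqref{eq:logratio}.

\subsection{Exponential accuracy}

\begin{proposition}[main result]\label{prp:main}
Assume (C1)--(C3). There is a constant $C$, depending only on $d$, $k$, $\kappa$, and $\delta$, such that for all $\ba<\bb$ and $0<\epsilon\le1/2$,
\begin{equation}\label{eq:main}
\rho\ge C\log\frac{n+\log(1/p)}{\epsilon}
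\quad\Longrightarrow\quad
\frac{|\Phi_n(\ba,\bb;\bS)-\Phi_n(\ba,\bb;\bS_V)|}{\Phi_n(\ba,\bb;\bS)}\le\epsilon .
\end{equation}
For the smallest conditioning sets allowed by (C3), $\bV$ has at most $n(2\rho+1)^d$ nonzero entries. If instead each $c(i)$ indexes the $\min(m,i-1)$ nearest predecessors of $\bs_i$, with $m\ge1$, then (C3) holds with $\rho=(m^{1/d}-1)/2$.
\end{proposition}

Thus, with $m$ nearest neighbors,
\[
\frac{|p-p_V|}{p}\le\{n+\log(1/p)\}\exp\Big(-\frac{m^{1/d}-1}{2C}\Big)
\]
whenever the right side is at most $1/2$. As in \citet{sko}, the decay is exponential in the neighborhood radius $\rho$, which scales as the $d$th root of the number of nonzeros per column.

The dependence on $p$ is mild. Combining the KL bound of \citet{sko} with Pinsker's inequality and dividing by $p$ leads to a radius of order $\log\{n/(\epsilon p)\}$. Because $n+\log(1/p)\le n/p$, that statement is contained in \eqref{eq:main}. The difference matters for tail probabilities: at $p=e^{-n}$ and fixed $\epsilon$, the required radius drops from order $n$ to order $\log n$. Appendix~\ref{app:remarks} shows that some dependence on the integration limits is unavoidable, and it derives the error bounds of \citet[Thm.~3.4]{sko}.

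\section{Conclusions}\label{sec:concl}

We proved that Vecchia approximations of MVN probabilities are exponentially accurate, using one cutoff argument for the conditional variances and Jensen's inequality for the probabilities. The proof needs no regularity of the boundary, and the required radius grows only like $\log\log(1/p)$ as the event becomes rare. Like the earlier theory, it assumes an operator of integer order, zero boundary conditions, and no nugget. Proposition~\ref{prp:screen} applies to orderings other than maximin, but small conditioning sets are then guaranteed only if the predecessors of each location are evenly spread over the domain.

\appendix
\section{Proofs}

\subsection{Functions with scattered zeros}

We use two standard inequalities for $v\in H^k(Q)$ on a closed unit cube $Q$ \citep[Thms.~4.12 and 5.2]{adams}. For a constant $C_S=C_S(d,k)$ and all $\bz,\bz'\in Q$,
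\begin{equation}\label{eq:sobolev}
|v(\bz)-v(\bz')|\le C_S|\bz-\bz'|^{1/4}\|v\|_{H^k(Q)},\qquad
\|v\|_{H^k(Q)}\le C_S\big(|v|_{0,Q}+|v|_{k,Q}\big).
\end{equation}
The first is the H\"older embedding, which applies because $k-d/2\ge1/2$. The second is the interpolation inequality for intermediate derivatives.

\begin{lemma}\label{lem:zeros}
There is $M=M(d,k)\ge2$ with the following property. If $Q$ is a closed axis-parallel cube of side $r$, and $v\in H^k(Q)$ has a zero in every closed ball of radius $r/M$ contained in $Q$, then
\[
|v|_{j,Q}\le2C_S\,r^{k-j}|v|_{k,Q},\qquad 0\le j\le k.
\]
\end{lemma}

\begin{proof}
By scaling, take $r=1$. Every point of $Q$ lies in a subcube of side $2/M$, and hence within $2\sqrt d/M$ of a zero in $Q$. The first inequality in \eqref{eq:sobolev} gives $|v|_{0,Q}\le C_S(2\sqrt d/M)^{1/4}\|v\|_{H^k(Q)}$. Choose $M$ so that $C_S^2(2\sqrt d/M)^{1/4}\le1/2$. The second inequality then gives $\|v\|_{H^k(Q)}\le2C_S|v|_{k,Q}$.
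\end{proof}

\subsection{Proof of Proposition~\ref{prp:screen}}

\emph{The residual.} Let $K_j=\K(\cdot,\bs_j)$, so that $\langle K_j,v\rangle=v(\bs_j)$ for $v\in H$. The linear map $x_j\mapsto K_j$ turns covariances into inner products, and it sends the $i$th Vecchia residual to
\[
u=K_i-\sum_{j\in c(i)}A_{ij}K_j .
\]
The residual has variance $l_i^2$ and is uncorrelated with $\bx_{c(i)}$. Hence $\|u\|=l_i$ and $u(\bs_j)=0$ for $j\in c(i)$. Let $P$ be the orthogonal projection onto the span of $K_1,\dots,K_{i-1}$. Then $u-Pu=K_i-PK_i$ has norm $L_{ii}$, and so
\begin{equation}\label{eq:gap}
l_i^2-L_{ii}^2=\|Pu\|^2 .
\end{equation}

\emph{Its tails are orthogonal.} Place the origin at $\bs_i$, and let $r=Mh$ and $D_t=[-tr,tr]^d$ for $t=0,1,\dots$. Fix a smooth function $\theta$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$, and define
\[
\chi_t(\bz)=\prod_{j=1}^d\theta(|z_j|/r-t),\qquad w_t=(1-\chi_t)u\in H.
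\]
The cutoff $\chi_t$ is smooth, equals $1$ on $D_t$, and is supported in the interior of $D_{t+1}$. Its derivatives of order $j\le k$ are $O(r^{-j})$, uniformly in $t$.

The tail $w_t$ vanishes at $\bs_i$ and at all $\bs_j$ with $j\in c(i)$, so $\langle u,w_t\rangle=0$. For $t\ge1$, the supports of $\chi_{t-1}u$ and $w_t$ are disjoint, so $\langle\chi_{t-1}u,w_t\rangle=0$. Subtracting gives
\begin{equation}\label{eq:orth}
\langle w_{t-1},w_t\rangle=0 .
\end{equation}

\emph{Its tails decay.} Let $J=\lfloor R/(2\sqrt d\,r)\rfloor$, and suppose for now that $J\ge1$. The cube $D_{2J}$ lies within distance $R$ of $\bs_i$, so $u$ vanishes on $Z_i\cap D_{2J}$. Thus Lemma~\ref{lem:zeros} applies to $u$ on every axis-parallel cube of side $r$ in $D_{2J}$.

Put $T_t=|u|^2_{k,\R^d\setminus D_t}$, and let $1\le t\le2J-1$. The function $w_{t-1}-w_t=(\chi_t-\chi_{t-1})u$ vanishes outside the shell $D_{t+1}\setminus D_{t-1}$, whose closure is tiled by such cubes. Leibniz's rule and Lemma~\ref{lem:zeros}, summed over these cubes, give
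\[
|w_{t-1}-w_t|_k^2\le C_0'\sum_{j=0}^k r^{2(j-k)}|u|^2_{j,D_{t+1}\setminus D_{t-1}}\le C_0\,(T_{t-1}-T_{t+1}),
\]
where $C_0'$ and $C_0$ depend only on $d$ and $k$. Since $w_t=u$ outside $D_{t+1}$, \eqref{eq:orth} and the Pythagorean theorem yield
\begin{equation}\label{eq:key}
\lambda T_{t+1}\le\|w_t\|^2\le\|w_{t-1}-w_t\|^2\le C_0\Lambda\,(T_{t-1}-T_{t+1}).
\end{equation}
Therefore $T_{t+1}\le qT_{t-1}$ with $q=C_0\kappa/(1+C_0\kappa)<1$. Starting from $T_0\le l_i^2/\lambda$ and using \eqref{eq:key} once more, we obtain
\[
\|w_{2J-1}\|^2\le C_0\Lambda T_{2J-2}\le C_0\kappa\,q^{J-1}l_i^2 .
\]

\emph{Conclusion.} The function $\chi_{2J-1}u$ vanishes at every $\bs_j$ with $j<i$, because $u$ does so inside $D_{2J}$ and $\chi_{2J-1}$ does so outside. It is thus orthogonal to $K_1,\dots,K_{i-1}$, which means that $Pu=Pw_{2J-1}$. By \eqref{eq:gap},
\[
1-L_{ii}^2/l_i^2\le C_0\kappa\,q^{J-1}=(1+C_0\kappa)\,q^J .
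\]
This bound is trivially true for $J=0$ as well. Since $J>R/(2\sqrt d\,Mh)-1$, the proposition follows. \qed

\subsection{Proof of Proposition~\ref{prp:transfer}}

Expectations refer to $\bx\sim\mathcal N(\mathbf 0,\bS)$, under which $\by=\bL^{-1}\bx$ is standard normal. The matrix $\bB=\bV^\top\bL$ is lower triangular, with $B_{ii}=L_{ii}/l_i\in(0,1]$. By \eqref{eq:V}, each entry of $\bB\by=\bV^\top\bx$ has variance one, so the rows of $\bB$ are unit vectors. Hence
\[
\|\bB-\bI\|_F^2=2\sum_i(1-B_{ii})\le\eta^2,\qquad
1\ge\det\bB\ge1-\sum_i(1-B_{ii})\ge1-\eta^2/2 .
\]
It follows that $\|\bB^\top\bB-\bI\|_F\le3\eta$ and $|\log\det\bB|\le\eta^2$. The log density ratio
\begin{equation}\label{eq:g}
g=\log\frac{\phi_n(\bx;\bS_V)}{\phi_n(\bx;\bS)}=\log\det\bB-\tfrac12\by^\top(\bB^\top\bB-\bI)\by
\end{equation}
therefore satisfies $|g|\le2\eta(1+|\by|^2)$. In other words, $e^{|g|}\le W^{8\eta}$, where $W=e^{(1+|\by|^2)/4}$ has mean $e^{1/4}2^{n/2}\le e^n$.

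Let $S$ be the event $\{\ba\le\bx\le\bb\}$. Because $8\eta\le1$, Jensen's inequality gives
\[
E[e^{\pm g}\mid S]\le E[W\mid S]^{8\eta}\le(e^n/p)^{8\eta}.
\]
Now $p_V/p=E[e^g\mid S]$, and $p/p_V\le E[e^{-g}\mid S]$ by Jensen's inequality again. This proves \eqref{eq:logratio}.

For \eqref{eq:KL}, note that $\tr(\bB^\top\bB)=n$, so the KL divergence is $-E[g]=-\log\det\bB\le\eta^2$. Also, $\bS_V-\bS=\bL(\bB^\top\bB)^{-1}(\bI-\bB^\top\bB)\bL^\top$ has Frobenius norm at most $3\eta(1-\eta)^{-2}\|\bS\|_2\le4\eta\|\bS\|_2$. \qed

\subsection{Proof of Proposition~\ref{prp:main}}

By (C2), every point of $\R^d$ is within $\Delta_i/\delta$ of the closed set $Z_{n+1}$, and every point of $Z_{n+1}$ is within $\Delta_i$ of the closed set $Z_i$. So Proposition~\ref{prp:screen} applies with $h=(1+1/\delta)\Delta_i$ and $R=\rho\Delta_i$. Summing over $i$ gives
\begin{equation}\label{eq:eta}
\eta\le C_2\sqrt n\,e^{-\rho/C_2},\qquad C_2=C_2(d,k,\kappa,\delta).
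\end{equation}
Let $\tau=\{n+\log(1/p)\}/\epsilon$, so that $\tau\ge2n\ge2$. If $\rho\ge C\log\tau$, then $8\eta\tau\le8C_2\tau^{3/2-C/C_2}\le1/2$, provided that $C$ is large enough in terms of $C_2$. In particular, $\eta\le1/8$, and \eqref{eq:logratio} gives $|\log(p_V/p)|\le\epsilon/2$. Hence $|p_V/p-1|\le e^{\epsilon/2}-1\le\epsilon$.

It remains to count neighbors. In a maximin ordering, $\Delta_1\ge\Delta_2\ge\cdots$, so the open balls of radius $\Delta_i/2$ around $\bs_1,\dots,\bs_i$ are disjoint. Those centered within $\rho\Delta_i$ of $\bs_i$ lie in a ball of radius $(\rho+1/2)\Delta_i$. Comparing volumes, there are at most $(2\rho+1)^d$ of them, including the one around $\bs_i$. Both claims about the conditioning sets follow. \qed

\section{Two Consequences of the Proof}\label{app:remarks}

\emph{KL and Frobenius errors.} By the Sobolev embedding, $\K(\bz,\bz)=\sup_{\|v\|\le1}v(\bz)^2$ is at most a constant $C_3=C_3(d,k,\Omega,\lambda)$, so $\|\bS\|_2\le\tr\bS\le C_3n$. By \eqref{eq:KL} and \eqref{eq:eta}, there is then a constant $C'$, depending only on $C_2$ and $C_3$, such that for $0<\epsilon\le1/2$ and $\rho\ge C'\log(n/\epsilon)$,
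\[
\mathrm{KL}\big(\mathcal N(\mathbf 0,\bS)\,\|\,\mathcal N(\mathbf 0,\bS_V)\big)+\|\bS_V-\bS\|_F\le\epsilon .
\]
This is the accuracy statement of \citet[Thm.~3.4]{sko}.

\emph{No bound is uniform in the integration limits.} If $\bS_V\ne\bS$, then $\bB^\top\bB-\bI$ is a nonzero symmetric matrix with trace zero, and so it has a negative eigenvalue. By \eqref{eq:g}, the continuous function $g$ is unbounded above. Small hyperrectangles around points where $g$ is large have arbitrarily large relative error.

\end{document}
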